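# THE PRICE OF SHIFTING SOURCE RELIABILITY: A SQUARE-ROOT LAW FOR ONLINE TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online transfer learning predicts a target stream with help from sources whose usefulness varies. Tracking guarantees pay for every change of the best source. We determine the minimax log-loss regret against an oracle that picks the best of $m$ sources afresh at each of $T$ rounds. The sources may change arbitrarily and may depend on past target data. If the target has $K$ stationary segments and the sources carry $I$ nats of information about the target records, the minimax regret is of order

$$\Lambda\log(1+T/\Lambda)+\sqrt{\Lambda\, I\log(1+T/I)},\qquad \Lambda=K\log m\le T/4 .$$

The number of source changes does not appear, and leaked information costs only its square root. One polynomial-time algorithm attains this rate without knowing $T$, $K$ or $I$. It uses fresh observations to repair a compromised validation sample and switches predictors on the covariates where the repair becomes too large. We also prove that weighting the sources cannot attain this rate: the optimal weighting rule pays linearly in $I$.

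## 1 INTRODUCTION

Source data can compensate for scarce target labels, provided the learner can tell which sources are relevant (Pan & Yang, 2010). Even for fixed sources, not knowing their relevance can have a statistical cost (Chakraborty & Maity, 2026). In online transfer, the learner must judge relevance while it is already making predictions (Zhao et al., 2014; Wu et al., 2023).

Anonymous (2027) considers sources whose reliability shifts along the stream. That paper's method, AMTL, weights a target-only predictor and several transfer predictors by a structured form of fixed share (Herbster & Warmuth, 1998). Its comparison with a sequence of predictors pays for every switch, and its statistical analysis requires a fixed target law and exogenous sources. Related tracking bounds also grow with the number of switches or the variation of the experts' losses (Wei et al., 2016; Mourtada & Maillard, 2017). They become vacuous when the best source changes at every round.

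While the target is stable, a learner can avoid these charges by testing each new predictor on stored target records. The test is reliable if the sources know nothing about those records. In practice they may know something. A hospital that refers some patients to a partner cannot treat the partner's next model as independent of its own files, and it may not know which files are affected. What is the optimal regret when the sources can both change freely and depend on the target data?

Existing tools suggest two approaches. The first trusts the stored records and applies information-theoretic generalization bounds (Russo & Zou, 2016; Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). Their fast-rate versions (Grünwald et al., 2021) lead to regret linear in the leaked information $I$. The second freezes predictors and evaluates them on later data, as in van Erven et al. (2012). This leads to regret of order $\sqrt T$, however small $I$ is. Reusable-holdout mechanisms (Dwork et al., 2015; Blum & Hardt, 2015; Gribelyuk et al., 2026) address a different situation, in which the learner controls every access to the data.

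These two approaches suffice for the extreme cases $I=0$ and $I\asymp T$. We show that in between both can be beaten by a polynomial factor, and we identify the optimal rate. The main results are:

- An algorithm, Repair-and-Splice Transfer (RST), whose regret against the best source at every round grows as the square root of the leakage. It needs no knowledge of the leakage or of the target's change points (Theorem 1).
- A lower bound matching its dependence on $T$, $m$, $K$ and $I$, including the logarithms. It holds for logistic targets and logistic source predictors (Theorem 2).
- A separation from source weighting. The optimal regret of rules that weight the current predictors is linear in $I$. Rules that also weight past predictors still pay order $\min\{I,\sqrt T\}$ (Theorem 3).
- A guarantee for the predictors of AMTL that has no path penalty and retains AMTL's pathwise protection against negative transfer (Corollary 1).

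Several ingredients are borrowed. The midpoint rule is a variant of the star and midpoint estimators of Audibert (2007) and Kanade et al. (2024). Correcting a reference sample on the statistics it gets wrong is in the spirit of Hardt & Rothblum (2010). The restart prior follows Willems (1996). A square-root rate of similar shape appears in Ito (2021), for corrupted losses and a fixed comparator.

## 2 PROBLEM FORMULATION

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Z=\mathcal X\times\{0,1\}$. Fix a clipping level $\epsilon\in(0,1/4]$ and put $B=\log(1/\epsilon)$. A *predictor* is a measurable map $f:\mathcal X\to[\epsilon,1-\epsilon]$. Its loss is

$$\ell_f(x,y)=-y\log f(x)-(1-y)\log(1-f(x))\in[0,B].$$

Write $Pg$ for the expectation of $g$ under $P$. The target laws $P_1,\dots,P_T$ are deterministic and unknown. They are constant on each of at most $K\le T$ consecutive segments. Round $t$ has three steps.

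1. *Sources.* A list $F_t=(f_{1,t},\dots,f_{m,t})$ of $m\ge2$ predictors is presented. It may depend on the target laws, on outside randomness, and on everything that happened before.
2. *Prediction.* The learner outputs a predictor $p_t$. It may randomize, store records and predictors, and evaluate predictors at any covariate.
3. *Feedback.* A record $Z_t\sim P_t$ is drawn independently of everything so far and is revealed.

The list may contain a target-only fit and fits that combine source and target data. We measure

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(P_t\ell_{p_t}-\min_{j\le m}P_t\ell_{f_{j,t}}\Big).$$

The benchmark is thus the best predictable path, with no limit on switching.

**Leakage.** We use the conditional mutual information of Steinke & Zakynthinou (2020). Draw ghost records $Z'_t\sim P_t$ and uniform signs $\sigma_t$, all independent of one another and of the interaction. Set $\tilde Z_t=(Z_t,Z'_t)$ if $\sigma_t=1$ and $\tilde Z_t=(Z'_t,Z_t)$ otherwise. Then $\sigma$ is independent of $\tilde Z$. With $F=(F_1,\dots,F_T)$ and $U$ denoting the learner's coins, define

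$$\mathcal I=\mathrm I(F,U;\sigma\mid\tilde Z)\in[0,T\log2].$$

This measures how well the source predictors distinguish real records from ghosts. It is at most the ordinary mutual information $\mathrm I(F,U;Z_{1:T})$. If the sources ignore the learner, $U$ can be dropped.

Suppose $F$ is determined by a message $\mathsf M$ and by randomness that, jointly with $U$, is independent of the target records. Then

$$\mathcal I\le H(\mathsf M\mid\tilde Z).\tag{1}$$

Exogenous sources therefore have $\mathcal I=0$. Sharing $q$ bits gives $\mathcal I\le q\log2$. Sharing $q$ records, however they are selected, gives $\mathcal I\le q\log(2T+1)$.

**Example 1.** Suppose the sources see only the target records in a subpopulation of probability $\beta$, such as referred patients. Given $\tilde Z$, what they see at round $t$ is already determined unless a member of $\tilde Z_t$ lies in that subpopulation. By (1), $\mathcal I\le2\beta T\log2$.

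## 3 THE RST METHOD

Section 3.1 defines an aggregation rule on a corrected sample. Section 3.2 learns the correction, and Section 3.3 removes the tuning parameters. Throughout,

$$\kappa=\frac{\epsilon^2}{3},\qquad\gamma=\frac{\epsilon^2}{128},\qquad\eta=\frac{\kappa^2}{4B}\le\gamma .$$

For $g,h:\mathcal Z\to\mathbb R$, define the following *functions of $x$*:

$$\langle g,h\rangle(x)=\sum_{y\in\{0,1\}}g(x,y)h(x,y),\qquad\|g\|=\langle g,g\rangle^{1/2}.$$

### 3.1 Aggregation on a Corrected Sample

Let $S$ be a set of past rounds, with empirical distribution $\widehat P_S$. A *correction* is a function $h:\mathcal Z\to\mathbb R$, and its *trusted region* is $G=\{x:\|h\|(x)\le\kappa\}$. Define

$$Q(f)=\widehat P_S\big[\mathbf 1_G(\ell_f+\langle h,\ell_f\rangle)\big],\qquad D(f,f')=\widehat P_S\big[\mathbf 1_G(f-f')^2\big].$$

Each trusted covariate $x$ in the sample thus receives an extra signed weight $h(x,y)$ on label $y$. For a finite list $\mathcal F$ of predictors, set

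$$f'\in\arg\min_{f\in\mathcal F}Q(f),\qquad f''\in\arg\min_{f\in\mathcal F}\Big\{Q\Big(\frac{f'+f}{2}\Big)+\frac{D(f,f')}{32}\Big\},$$

and let $\mathrm{Mid}(\mathcal F,S,h)=(f'+f'')/2$. Ties are always broken by the smallest index.

### 3.2 Repair and Splicing

Let $\bar F_t$ be the list of all $m^2$ midpoints $(f_{j,t}+f_{j',t})/2$. It contains $F_t$. Algorithm 1 uses a stored sample of size $n$ to predict during the next $2n$ rounds, which we call an *epoch*.

> **Algorithm 1** One epoch of RST
>
> **Require:** stored rounds $S$ with $|S|=n$, and a divisor $r$ of $n$.
>
> Cut the epoch into $2r$ blocks of length $k=n/r$. The odd blocks form one chain and the even blocks form another. Each chain keeps its own state, starting from $h_1=0$ and $a_1\equiv1/2$.
>
> For the $i$-th block of a chain, with $G_i$ the trusted region of $h_i$:
>
> 1. **Splice.** At each round $t$, compute $b_t=\mathrm{Mid}(\bar F_t,S,h_i)$ and output $p_t=b_t\mathbf 1_{G_i}+a_i\mathbf 1_{G_i^c}$.
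> 2. **Sample.** After the block ends, draw one of its rounds $s_i$ uniformly.
> 3. **Audit.** If $i<r$, wait for the next block $W_i$, which the other chain predicts. Set $a_{i+1}=\mathrm{Mid}(F_{s_i},W_i,0)$.
> 4. **Repair.** If $i<r$, set $g_i=\mathbf 1_{G_i}(\ell_{b_{s_i}}-\ell_{a_{i+1}})$ and $h_{i+1}=h_i+\eta g_i$.

The audit uses records that arrive after $F_{s_i}$ is fixed, so leakage cannot bias it. Whenever the stored sample has misled the learner, the resulting loss difference is added to $h$. The mistakes of all blocks are thereby collected in one bounded function whose mean on the stored sample is nonpositive. Leakage limits the population mean of this function. It is therefore charged once per chain, instead of once per block. Splicing keeps $h$ bounded.

### 3.3 Unknown Leakage and Target Changes

A *run* started at round $\tau$ divides the rounds from $\tau$ onward into epochs of lengths $1,2,4,\dots$. In its first round it outputs $f_{1,\tau}$. In an epoch of length $2n$, it takes the previous epoch as $S$ and executes Algorithm 1 for every $r\in\{1,2,4,\dots,n\}$. It averages their outputs with exponential weights. These weights start proportional to $1/r$ and are multiplied by $e^{-\text{loss}}$ after each round.

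RST starts a run at every round and averages the runs with exponential weights. After each reweighting, a run that has made $u$ predictions passes a fraction $1/(u+1)$ of its weight to the run about to start. Round $t$ takes $O(m^2t^2\log(2t))$ arithmetic operations and predictor evaluations.

## 4 THEORY

### 4.1 The Minimax Regret

Put $\Lambda=K\log m$ and $\psi(a)=a\log(1+T/a)$, with $\psi(0)=0$. All proofs are in Appendix A.

**Theorem 1** (Square-root law). *For all target laws with at most $K$ segments and all sources, RST satisfies*

$$\mathrm{Reg}_T\le C_\epsilon\Big(\psi(\Lambda)+\sqrt{\Lambda\,\psi(\mathcal I)}\Big),\qquad C_\epsilon=2100/\eta .$$

**Theorem 2** (Matching lower bound). *Let $\Lambda\le T/4$ and $0\le I\le T$. There is a dimension $d$ with the following property. For every learner, there are target laws with at most $K$ segments, and sources that ignore the learner, such that $\mathcal I\le\mathrm I(F;Z_{1:T})\le I$ and*

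$$\mathrm{Reg}_T\ge\frac1{1536}\Big(\psi(\Lambda)+\sqrt{\Lambda\,\psi(I)}\Big).$$

*The target's conditional laws and all source predictors are logistic models.*

For fixed $\epsilon$, the two theorems determine the minimax regret up to a constant factor. The rate is the same whether leakage is measured by conditional or by ordinary mutual information. The lower bound allows the learner to know $T$, $K$ and $I$, so adapting to them costs only a constant factor.

### 4.2 The Limits of Source Weighting

A *weighting rule* outputs $p_t=\sum_jw_{j,t}f_{j,t}$, where the weights are nonnegative and sum to one. The weights may depend arbitrarily on the history and on $F_t$, but not on the covariate being predicted. An *archival rule* is defined in the same way, except that it may weight all predictors $f_{j,s}$ with $s\le t$.

**Theorem 3** (Weighting pays linearly). *Let $0<I\le T$. Parts (a) and (b) hold with $m=2$, $K=1$, and logistic models of sufficiently large dimension.*

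*(a) Every weighting rule has $\mathrm{Reg}_T\ge I/40$ on some instance with $\mathcal I\le I$.*

*(b) Every archival rule has $\mathrm{Reg}_T\ge\min\{I,\sqrt T\}/40$ on some instance with $\mathcal I\le I$.*

*(c) For all $m$ and $K$, RST restricted to $r=1$ is a weighting rule with $\mathrm{Reg}_T\le C_\epsilon(\psi(\Lambda)+\mathcal I)$.*

Together with Theorem 2, this shows that the minimax regret among weighting rules is of order $\psi(\Lambda)+I$.

Weights computed only from past losses, as in fixed share, can fail even when $I=0$. Let the labels be Bernoulli$(3/4)$ and present the constant predictors $1/4$ and $3/4$ in a fresh random order at each round. By Jensen's inequality, such weights do no better than predicting $1/2$.

Table 1: Order of the optimal worst-case regret for $m=2$ and $K=1$.

| Class of learners | Regret |
|---|---|
| Weights computed from past losses | $T$ |
| All weighting rules | $\log T+I$ |
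| All archival rules | at least $\log T+\min\{I,\sqrt T\}$ |
| All learners (attained by RST) | $\log T+\sqrt{I\log(1+T/I)}$ |

The instances in Theorem 3 have the form of Example 1. When the shared subpopulation has probability of order $T^{-1/2}$, every archival rule pays order $\sqrt T$ on some such instance. RST pays $O(T^{1/4}\sqrt{\log T})$ on all of them.

### 4.3 Transfer Predictors without a Path Penalty

Consider the batch setting of Anonymous (2027), with an i.i.d. target law $P_0$ and source snapshots independent of the target stream. Suppose every batch has at least two records. Reserve the first record of each batch for RST. Fit the target-only predictor $f_{0,t}$ and the transfer predictors $f_{1,t},\dots,f_{m,t}$ on the snapshots and the unreserved past records. Let $\ell_t$ denote the average loss on batch $t$.

**Corollary 1** (Best predictor at every round). *Combine RST and AMTL, both run on these predictors, by exponential weighting on $\ell_t$ with equal initial weights. The resulting predictor satisfies*

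$$\mathbb E\sum_{t=1}^T\ell_t(p_t)\le\mathbb E\sum_{t=1}^T\min_{0\le j\le m}P_0\ell_{f_{j,t}}+C_\epsilon\,\psi(\log(m+1))+\log2 .$$

*On every data sequence, its cumulative loss exceeds that of AMTL by at most $\log2$.*

The penalty for a path, which can be linear in $T$, is thus replaced in expectation by $O(\log(m+1)\log T)$.

## 5 CONCLUSION

The worst-case cost of following the best source is governed by the number of target changes and by what the sources know about the target records. Frequent source changes need not be paid for one at a time. Leakage costs its square root, and attaining that rate requires more than assigning a weight to each source.

The regret guarantees are in expectation, and the upper constant grows as $\epsilon^{-4}\log(1/\epsilon)$. The lower bounds use large dimension, so better rates may be possible for small model classes. RST has not been evaluated empirically.

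## REFERENCES

Anonymous. Online multi-source transfer learning under shifting source reliability. Submitted to *ICLR*, 2027.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

P. Grünwald, T. Steinke, and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. *COLT*, 2021.

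M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

S. Ito. On optimal robustness to adversarial corruption in online decision problems. *NeurIPS*, 2021.

V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR*, 2024.

J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.

S. J. Pan and Q. Yang. A survey on transfer learning. *IEEE TKDE*, 22(10):1345–1359, 2010.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

T. van Erven, P. Grünwald, and S. de Rooij. Catching up faster by switching sooner. *JRSS B*, 74(3), 2012.

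C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *NeurIPS*, 2016.

F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 42(6), 1996.

X. Wu, J. H. Manton, U. Aickelin, and J. Zhu. A Bayesian approach to (online) transfer learning: Theory and algorithms. *Artificial Intelligence*, 324:103991, 2023.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

P. Zhao, S. C. H. Hoi, J. Wang, and B. Li. Online transfer learning. *Artificial Intelligence*, 216:76–102, 2014.

## A TECHNICAL CONDITIONS AND PROOFS

### A.1 Conventions and elementary facts

Source predictors are random elements of a standard Borel space on which evaluation is jointly measurable. The function $\psi$ is increasing and concave. It satisfies $\psi\le T$, and $\psi(a)\ge a\log2$ for $a\le T$.

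**Mixtures.** Exponential weighting with transitions induces a prior $\Pi$ on paths of experts. The product of the probabilities it assigns to the observed labels equals the $\Pi$-average of the path likelihoods. Hence, for every path,

$$\text{cumulative loss of the mixture}\le\text{cumulative loss of the path}-\log\Pi(\text{path}).\tag{2}$$

For a predictor $p$ formed before $Z_t$, we have $\mathbb E\ell_p(Z_t)=\mathbb E P_t\ell_p$. So for a deterministic path, (2) also holds for expected risks.

**Leakage.** For a set $S$ of rounds, let

$$\mathcal I_S=\mathrm I(F,U;\sigma_S\mid\tilde Z)=|S|\log2-H(\sigma_S\mid F,U,\tilde Z).$$

Entropy is nonnegative and subadditive. Thus

$$\mathcal I_S\le|S|\log2,\qquad\sum_v\mathcal I_{S_v}\le\mathcal I\quad\text{for disjoint sets }S_v.\tag{3}$$

Since $(Z',\sigma)$ is independent of $(F,U,Z)$, we have $\mathcal I\le\mathrm I(F,U;Z,Z',\sigma)=\mathrm I(F,U;Z)$. For (1), let $V$ collect $U$ and the independent randomness. Then

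$$\mathcal I\le\mathrm I(\mathsf M,V;\sigma\mid\tilde Z)=\mathrm I(\mathsf M;\sigma\mid\tilde Z,V)\le H(\mathsf M\mid\tilde Z).$$

### A.2 The midpoint inequality

**Lemma 1.** *Let $b=\mathrm{Mid}(\mathcal F,S,h)$, $f\in\mathcal F$ and $g=\mathbf 1_G(\ell_b-\ell_f)$. Then*

$$\widehat P_S\big[g+\langle h,g\rangle+\gamma\|g\|^2\big]\le0 .$$

*Proof.* On $[\epsilon,1-\epsilon]$, the second derivative of the log loss in the prediction lies in $[1,\epsilon^{-2}]$. At a trusted covariate, the corrected loss therefore has second derivative at least $1-\sqrt2\kappa\epsilon^{-2}\ge1/2$. Since $Q(f')\le Q(f)$, strong convexity gives

$$Q\Big(\frac{f'+f}2\Big)\le Q(f)-\frac{D(f,f')}{16}.$$

By the choice of $f''$,

$$Q(b)-Q(f)\le-\frac{D(f,f')+D(f'',f')}{32}\le-\frac{D(b,f)}{64}.$$

The last step uses $(b-f)^2\le2(f-f')^2+\frac12(f''-f')^2$.

The left side equals $\widehat P_S[g+\langle h,g\rangle]$. The loss is $\epsilon^{-1}$-Lipschitz in the prediction, so $\widehat P_S\|g\|^2\le2\epsilon^{-2}D(b,f)$. The claim follows. □

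### A.3 Information and fresh-sample bounds

**Lemma 2.** *Let the rounds in a fixed set $S$ have common law $P$. Let $g$ be a random function with $\|g\|\le1$ everywhere, such that $(g,Z)$ is independent of $(Z',\sigma)$. If $\widehat P_S(g+\frac12\|g\|^2)\le0$ almost surely, then*

$$\mathbb E\,P\Big(g+\frac14\|g\|^2\Big)\le\frac{16}{|S|}\,\mathrm I(g;\sigma_S\mid\tilde Z).$$

*Proof.* Put $\phi=g+\frac38\|g\|^2$, so that $\phi^2\le2\|g\|^2$. Let $d_t=\phi(\tilde Z_{t,2})-\phi(\tilde Z_{t,1})$. Then

$$\sigma_td_t=\phi(Z'_t)-\phi(Z_t),\qquad d_t^2\le4\|g\|^2(Z_t)+4\|g\|^2(Z'_t).$$

If the signs were independent of $(g,\tilde Z)$, the exponential of $\sum_{t\in S}(\lambda\sigma_td_t-\lambda^2d_t^2/2)$ would have mean at most one. The Donsker–Varadhan inequality, applied conditionally on $\tilde Z$, therefore gives

$$\mathbb E\sum_{t\in S}\Big(\lambda\sigma_td_t-\frac{\lambda^2d_t^2}2\Big)\le\mathrm I(g;\sigma_S\mid\tilde Z).$$

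Take $\lambda=1/16$ and use the independence of $g$ and $Z'$ to obtain

$$\mathbb E\Big[(P-\widehat P_S)\phi-\tfrac18(P+\widehat P_S)\|g\|^2\Big]\le\frac{16}{|S|}\,\mathrm I(g;\sigma_S\mid\tilde Z).$$

The bracket equals $P(g+\frac14\|g\|^2)-\widehat P_S(g+\frac12\|g\|^2)$. □

**Lemma 3.** *Let $W$ be a fixed interval of $k$ rounds with common law $P$. Let $\mathcal F$ be a list of $m$ predictors determined before $W$ begins. Then $a=\mathrm{Mid}(\mathcal F,W,0)$ satisfies*

$$\mathbb E\Big[P\ell_a-\min_{f\in\mathcal F}P\ell_f\Big]\le\frac{16\log m}{\gamma k}.$$

*Proof.* Let $f^*$ attain the minimum, and put $g=2\gamma(\ell_a-\ell_{f^*})$. Then $\|g\|\le2\sqrt2\gamma B\le1$. Lemma 1 with $h=0$ gives $\widehat P_W(g+\frac12\|g\|^2)\le0$.

The signs $\sigma_W$ are independent of $(\mathcal F,\tilde Z)$, and $g$ is determined by $\mathcal F$ and two indices in $\{1,\dots,m\}$. Hence $\mathrm I(g;\sigma_W\mid\tilde Z)\le2\log m$. Lemma 2 gives $\mathbb EPg\le32\log m/k$. □

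### A.4 Regret within one epoch

**Lemma 4** (Pathwise repair). *Consider $J$ updates of one chain, with arbitrary choices of $s_i$ in its $i$-th block and of $a_{i+1}\in\bar F_{s_i}$. Then $h=h_{J+1}$ satisfies $\|h\|\le1$ and $\widehat P_S(h+\frac12\|h\|^2)\le0$. Moreover, at every point of $\mathcal Z$,*

$$\sum_{i=1}^J\big(\ell_{p_{s_i}}-\ell_{a_{i+1}}\big)\le\frac1\eta\Big(h+\frac14\|h\|^2\Big).\tag{4}$$

*Proof.* The correction changes only on the current trusted region. Hence $G_{i+1}\subseteq G_i$ and $\|h\|\le\kappa+\sqrt2\eta B\le1$.

The quantity $\widehat P_S(h_i+\frac12\|h_i\|^2)$ starts at zero. Its $i$-th increment is

$$\eta\,\widehat P_S\Big[g_i+\langle h_i,g_i\rangle+\frac\eta2\|g_i\|^2\Big].$$

This is nonpositive by Lemma 1, because $a_{i+1}\in\bar F_{s_i}$ and $\eta/2\le\gamma$.

By the definition of $p_t$, the left side of (4) equals

$$\frac h\eta+\sum_{i=1}^J\mathbf 1_{G_i^c}\big(\ell_{a_i}-\ell_{a_{i+1}}\big).$$

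Fix $x$. The indices $i\le J$ with $x\notin G_i$ form a terminal interval. If this interval is empty, the sum is zero. Otherwise the sum telescopes to at most $B$, and $\|h\|(x)>\kappa$. In both cases it is at most $B\|h\|^2/\kappa^2=\|h\|^2/(4\eta)$. □

**Proposition 1** (One epoch). *Suppose the stored rounds $S$ and the first $N$ rounds of the epoch have common law $P$. The regret of Algorithm 1 on those $N$ rounds is at most*

$$\frac{32}\eta\Big(\frac{\mathcal I_S}r+7r\log m\Big).$$

*Proof.* Let $f_t^*$ be the best member of $F_t$ under $P$. Fix a chain that meets the first $N$ rounds, and suppose it does so in $J\le r$ blocks. The last of these contributes $\rho k$ rounds, where $0<\rho\le1$. For $i<J$, both block $i$ and its audit block $W_i$ lie within the first $N$ rounds.

For the analysis only, draw $s_J$ independently and uniformly from the $\rho k$ contributed rounds. Perform a final repair with $a_{J+1}=f^*_{s_J}$. Put

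$$\Delta_i=P\ell_{p_{s_i}}-P\ell_{a_{i+1}}.$$

For $i<J$, the draw $s_i$ is uniform and independent of everything up to the end of its block. By Lemma 3, the regret of that block is

$$k\,\mathbb E\big[P\ell_{p_{s_i}}-P\ell_{f^*_{s_i}}\big]\le k\,\mathbb E\Delta_i+\frac{16\log m}\gamma .$$

The last block has regret $\rho k\,\mathbb E\Delta_J$. The regret of the chain is therefore at most

$$k\Big[(1-\rho)\,\mathbb E\sum_{i<J}\Delta_i+\rho\,\mathbb E\sum_{i\le J}\Delta_i\Big]+\frac{16r\log m}\gamma .\tag{5}$$

Given $F$ and $s_i$, four source indices specify $b_{s_i}$ and two specify $a_{i+1}$. These predictors determine the corrections and trusted regions recursively. So each $h\in\{h_J,h_{J+1}\}$ is a function of $(F,U)$, the independent draw $s_J$, and at most $6r$ source indices. Consequently,

$$\mathrm I(h;\sigma_S\mid\tilde Z)\le\mathcal I_S+6r\log m .$$

By Lemmas 4 and 2, each of the two expected sums in (5) is at most $16(\mathcal I_S+6r\log m)/(\eta n)$. Since $k=n/r$ and $\eta\le\gamma$, expression (5) is at most $\frac{16}\eta(\mathcal I_S/r+7r\log m)$. Adding the two chains proves the claim. □

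### A.5 Proof of Theorem 1

**One epoch of a run.** In the setting of Proposition 1, let $r$ be the largest power of two not exceeding $\max\{1,\sqrt{\mathcal I_S/\log m}\}$. By (3), $r\le n$. Also,

$$r\log m\le\log m+\sqrt{\mathcal I_S\log m},\qquad\mathcal I_S/r\le2\sqrt{\mathcal I_S\log m}.$$

By (2), mixing over $r$ costs at most $\log(2r)\le r\log m$. The regret of an epoch is also at most $2nB$. With $C_0=300/\eta$, the run's regret on the rounds in question is therefore at most

$$C_0\Big(\min\{n,\log m\}+\sqrt{\mathcal I_S\log m}\Big).\tag{6}$$

**Restarts.** Follow the path that starts a new run at the beginning of each target segment. A segment of length $N$ contributes a factor of at least $1/(N(N+1))$ to the prior of this path. By concavity, the total penalty in (2) is at most $2\psi(K)$. The first rounds of the segments cost at most $KB$. Since $K\le\psi(K)/\log2$ and $\psi(K)\le\psi(\Lambda)/\log2$, these two costs total at most $5B\psi(\Lambda)\le C_0\psi(\Lambda)$.

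**Summation.** Index by $v$ the remaining epochs that this path visits. Their stored sets $S_v$ are disjoint, and each lies in the same segment as the visited part of its epoch. Write $n_v=|S_v|$ and $\mathcal I_v=\mathcal I_{S_v}$. Within a segment, the $n_v$ are distinct powers of two.

For $a>0$, we have

$$\min\{n,a\}\le4\int_{n/2}^n\frac{a}{a+x}\,dx .$$

A segment of length $N$ thus contributes at most $4a\log(1+N/a)$ to $\sum_v\min\{n_v,a\}$. Concavity gives

$$\sum_v\min\{n_v,a\}\le4\psi(Ka).\tag{7}$$

With $a=\log m$, this bounds the sum of the first terms in (6) by $4C_0\psi(\Lambda)$.

The second terms vanish if $\mathcal I=0$. Otherwise take $a=\mathcal I/K$. By (3) and a geometric sum,

$$\sum_{v:\,n_v\le a}\sqrt{\mathcal I_v}\le\frac{K\sqrt a}{1-2^{-1/2}}\le5\sqrt{K\psi(\mathcal I)}.$$

By (7), at most $4\psi(\mathcal I)/a$ epochs have $n_v>a$. Cauchy–Schwarz and (3) give

$$\sum_{v:\,n_v>a}\sqrt{\mathcal I_v}\le\sqrt{\frac{4\psi(\mathcal I)}a\,\mathcal I}=2\sqrt{K\psi(\mathcal I)}.$$

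Altogether, $\mathrm{Reg}_T\le5C_0\psi(\Lambda)+7C_0\sqrt{\Lambda\psi(\mathcal I)}$. □

### A.6 Proof of Theorem 2

Write $\mathrm{kl}$ for the Bernoulli relative entropy, and put $c_0=\mathrm{kl}(3/4,1/2)>1/8$. If $\theta$ is uniform on $\{1/4,3/4\}$, then

$$\mathbb E\,\mathrm{kl}(\theta,p)\ge c_0\quad\text{for every constant }p.\tag{8}$$

Let $N=\lfloor T/K\rfloor$ and $q=\lfloor\log_2m\rfloor$. Then $N\ge2q$, $N\ge T/(2K)$ and $Kq\ge\Lambda/2$. Fix an integer $r\ge1$ with $2r^2q\le N$, and set

$$A=A_r=\big\lfloor\log_2\big(N/(r^2q)\big)\big\rfloor\ge1 .$$

**Target.** Use $K$ segments of length $N$, appending leftover rounds to the last one. Repeat the following construction independently in each segment, with disjoint cells. Rounds are numbered from the start of the segment.

For $e=0,\dots,A-1$, put $n=r^2q2^e$ and cut the rounds $(n,2n]$ into $r$ *phases* of length $k=n/r$. Each phase owns $q$ *cells*. A cell consists of $M$ equally likely covariate points with total mass $1/(4k)$. The cells of a segment have total mass $\sum_e2^{-e}/4\le1/2$. The remaining mass is placed at the origin.

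Let $\Pr(Y=1\mid X=x)=\theta(x)$. Set $\theta=1/2$ at the origin, and draw all other values independently and uniformly from $\{1/4,3/4\}$.

**Sources.** Consider a cell $C$ owned by a phase $(t_0,t_0+k]$. Draw a *decoy* $\theta'_C$ as follows. It copies $\theta$ at the points of $C$ observed in rounds $1,\dots,t_0-k$. At the other points of $C$, it takes independent uniform values in $\{1/4,3/4\}$. Put the pair $(\theta|_C,\theta'_C)$ in a uniformly random order.

During the phase, present the $2^q$ predictors obtained by choosing one member of each of its $q$ pairs. Repeat the first predictor as needed to make $m$. At all rounds, every source equals $\theta$ on the cells of finished phases and equals $1/2$ wherever it has not been specified.

Identify the cell points with standard basis vectors. The target and all sources are then logistic models with coefficients in $\{0,\pm\log3\}$.

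**Leakage.** Fix $\theta$. Given $Z_{1:T}$, the law of the decoys has relative entropy from the uniform law equal to $\log2$ times the number of copied points. Since $t_0-k\le2k(r-1)$, each cell has at most $(r-1)/2$ copied points in expectation. There are $KArq$ cells, and $F$ is determined by the decoys and the independent orderings. Thus, for every $\theta$,

$$\mathrm I(F;Z_{1:T})\le KAq\,r(r-1)/2 .\tag{9}$$

**Regret.** Now average over $\theta$. Compare the learner with the source $f^\circ_t$ that equals $\theta$ on all current and finished cells. Let $\mathcal H_t$ be the learner's information when it forms $p_t$, and put

$$R_t(x)=\mathrm{kl}(\theta(x),p_t(x))-\mathrm{kl}(\theta(x),f^\circ_t(x)).$$

Any given cell point has already been observed with probability at most $T/M$. There are three cases.

- At the origin and on finished cells, $R_t(x)\ge0$.
- On a future cell, $\theta(x)$ is uniform given $\mathcal H_t$ unless $x$ has been observed. By (8), $\mathbb ER_t(x)\ge-T/M$.
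- On a current cell $C$, we always have $R_t(x)\ge0$, and we claim that $\mathbb ER_t(x)\ge c_0/4-T/M$.

To prove the claim, let $E$ be the event that no covariate in rounds $t_0-k+1,\dots,t-1$ fell in $C$ and that $\theta'_C(x)\ne\theta(x)$. This event is determined by $\mathcal H_t$ and has probability at least $\frac12(\frac12-T/M)$. On $E$, the truth and the decoy agree at every observed point of $C$. Exchanging their roles, while keeping the displayed pair fixed, preserves both the probability and the learner's information. Hence $\theta(x)$ is uniform given $\mathcal H_t$ on $E$, and (8) proves the claim.

Each cell has mass $1/(4k)$ and is current for $k$ rounds. The average regret is therefore at least $KArq\,c_0/16-T^2/M$. For large $M$, some fixed $\theta$ gives

$$\mathrm{Reg}_T\ge KArq/128 .\tag{10}$$

**Choice of $r$.** Put $\nu=Kr^2q$. Since $T/\nu\le2N/(r^2q)<2^{A+2}$,

$$\log(1+T/\nu)\le3A .\tag{11}$$

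For $r=1$, the leakage (9) is zero. By (10) and (11),

$$\mathrm{Reg}_T\ge\psi(Kq)/384\ge\psi(\Lambda)/768 .$$

Next take the largest $r$ for which $2r^2q\le N$ and the right side of (9) is at most $I$. One of these two conditions fails for $r+1$.

- If $2(r+1)^2q>N$, then $\psi(I)\le T\le16\nu$.
- Otherwise $I<KA_{r+1}q(r+1)r/2\le\nu A$. By (11), $\psi(I)\le\psi(\nu A)\le3\nu A^2$.

In both cases $\psi(I)\le16\nu A^2$. It follows that

$$(KArq)^2=Kq\,\nu A^2\ge\Lambda\psi(I)/32 ,$$

and (10) gives $\mathrm{Reg}_T\ge\sqrt{\Lambda\psi(I)}/768$. The better of the two choices of $r$ proves the theorem. □

### A.7 Proof of Theorem 3

For (a), set $\beta=I/(2T)$. For (b), set $\beta=\min\{I,\sqrt T\}/(2T)$. In both cases $\beta\le1/2$.

**Construction.** The covariates are a point $x_0$ and a grid $\{\pm1\}^T\times\{1,\dots,M\}$. The point $x_0$ is a fixed standard basis vector. The grid is identified with the remaining basis vectors through a uniformly random bijection $\pi$, so the learner does not see grid coordinates.

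Draw a row $\omega\in\{\pm1\}^T$ uniformly. The target covariate is uniform on row $\omega$ with probability $\beta$, and equals $x_0$ otherwise. Labels are Bernoulli$(3/4)$ everywhere.

At round $t$, call a column *visited* if it contains an earlier target covariate. Both sources predict $u_t=\frac14+\frac t{4T}$ at $x_0$ and $1/2$ on visited columns. At any other grid point $(v,i)$, they predict

$$f_{1,t}(v,i)=\tfrac12+\tfrac14v_t,\qquad f_{2,t}(v,i)=\tfrac12-\tfrac14v_t .$$

For each fixed $(\omega,\pi)$, Example 1 gives $\mathcal I\le2\beta T\log2\le I$.

**Regret at round $t$.** Let $w_{j,s}$ be the weight placed on $f_{j,s}$ at this round. Put $k=\lfloor1/(2\beta)\rfloor$ and

$$\lambda=\sum_{s<t-k}(w_{1,s}+w_{2,s}),\qquad z=\sum_{s\le t}(w_{1,s}-w_{2,s})\,\omega_s .$$

At $x_0$, the learner predicts at most $u_t-\lambda(k+1)/(4T)\le u_t-\lambda/(8\beta T)$. This point has mass at least $1/2$, and the derivative of $u\mapsto\mathrm{kl}(3/4,u)$ is at most $-1$ on $[1/4,1/2]$.

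On the unvisited part of row $\omega$, the learner predicts $\frac12+\frac z4$, while the better current source predicts $3/4$. The visited part has mass at most $T/M$. By Pinsker's inequality, the regret at round $t$ is at least

$$\frac\lambda{16\beta T}+\frac\beta8(1-z)^2-\frac TM .\tag{12}$$

Let $E_t$ be the event that no grid covariate occurred in the preceding $k$ rounds. It is determined by the learner's information $\mathcal H_t$ and has probability at least $1/2$.

On $E_t$, fix $s\ge1$ with $t-k\le s\le t$. Flip $\omega_s$, and compose $\pi$ with the flip of coordinate $s$ on the visited columns. Given the sequence of columns observed before round $t$, this is a bijection of the pairs $(\omega,\pi)$, so it preserves their uniform law. It leaves the observed covariates unchanged. It also leaves $F_1,\dots,F_t$ unchanged, because only $F_s$ uses coordinate $s$, and $F_s$ equals $1/2$ on those columns.

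Thus, on $E_t$, we have $\mathbb E[\omega_s\mid\mathcal H_t]=0$ for all such $s$, and so $\mathbb E[z\mid\mathcal H_t]\le\lambda$. By Jensen's inequality, the first two terms of (12) have conditional mean at least

$$\frac\lambda{16\beta T}+\frac\beta8(1-\lambda)^2\ge\frac\beta8 .$$

In (a), the last inequality holds because $\lambda=0$. In (b), it holds because $1/(16\beta T)\ge\beta/4$ and $2\lambda+(1-\lambda)^2\ge1$.

Off $E_t$, those two terms are nonnegative. The average regret is therefore at least $\beta T/16-T^2/M$. Taking $M$ large and fixing a suitable $(\omega,\pi)$ proves (a) and (b).

**Part (c).** When $r=1$, each chain has one block and $h_1=0$. Hence $p_t=b_t$ is an average of current predictors, and so is any mixture of runs. By Proposition 1, the bound (6) can be replaced by $C_0(\min\{n,\log m\}+\mathcal I_S)$. Summing with (3) and (7), and adding the restart costs, gives $5C_0\psi(\Lambda)+C_0\mathcal I$. □

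### A.8 Proof of Corollary 1

The fitted predictors are independent of the reserved records and of the learner's coins, so $\mathcal I=0$. Theorem 1 applies with $K=1$ and $m+1$ predictors. The output of RST at round $t$ is independent of the whole batch $t$. Its expected batch loss therefore equals its expected risk.

Exponential weighting of two predictors on batch-average log loss, with equal initial weights, loses at most $\log2$ to either predictor on every data sequence. This is Theorem 1 of Anonymous (2027) with two states and no transitions. Applying it with RST as the comparator gives the first claim, and applying it with AMTL gives the second. □
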